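# A SHORT PROOF OF THE EXISTENCE OF OPTIMAL BUNDLES IN CONJUGATE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuenya, Levis and Rodriguez proved that a finite or countable data set in a conjugate Banach space has a best approximating union of $l$ subspaces of dimension at most $n$. The error is measured by a monotone norm $\rho$, and the sequence of norms of the data is assumed to have finite $\rho$-norm and tails tending to zero in $\rho$. We give a short proof of this theorem which uses no bases, coefficient bounds or minimizing sequences. When $\rho$ has the Fatou property, the same proof requires only that some such union has finite error.

*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 41A28.

*Key words and phrases.* Optimal bundle, conjugate space, monotone norm, weak-star compactness.

## 1. Introduction

In [5], Cuenya, Levis and Rodriguez studied the following approximation problem.

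Let $F$ be a normed space over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $Y=\{f_k\}_{k\in I}\subset F$, where $I=\{1,\dots,m\}$ or $I=\mathbb N$. Fix $n,l\in\mathbb N$ and a norm $\rho:\mathbb R^I\to[0,\infty]$ which is *monotone*, meaning that $\rho(x)\le\rho(y)$ whenever $|x_k|\le|y_k|$ for every $k$. A *bundle* is an $l$-tuple $\mathbf V=(V_1,\dots,V_l)$ of subspaces of $F$, each of dimension at most $n$, and $\mathcal B_{l,n}(F)$ denotes the set of bundles. The *deviation* of $Y$ from $\mathbf V$ and the *diameter* of $Y$ are
$$
E(Y,\mathbf V)=\rho\Big(\big(\min_{1\le j\le l}d(f_k,V_j)\big)_{k\in I}\Big),
\qquad
E_F(Y)=\inf_{\mathbf V\in\mathcal B_{l,n}(F)}E(Y,\mathbf V),
$$
where $d$ is the distance in $F$. The problem is to find an *optimal bundle*, that is, a bundle $\mathbf V_0$ with $E(Y,\mathbf V_0)=E_F(Y)<\infty$.

For $l=1$ and the supremum norm, this asks whether a Kolmogorov width is attained, a question treated by Garkavi [8]. Bundles were introduced by Aldroubi, Cabrelli and Molter [1] for least squares approximation of finitely many points of a Hilbert space. That existence problem was studied further in [2], and finite data in reflexive spaces are considered in [4].

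The main result of [5], its Theorem 2.3, gives an optimal bundle when $F$ is a conjugate space and the data belong to the class $\Lambda_0(F)$ recalled below. The proof given there is the only one we know in this generality. It chooses Auerbach bases along a minimizing sequence of bundles and takes a cluster point of the basis vectors and of the coefficients of the best approximants. The resulting bundle is then shown to be optimal by estimates in a weak-star neighborhood.

Our purpose is to give a simpler proof. We take the errors as the unknowns and write each one as a nonnegative number times a vector of the unit ball. The quantity to be minimized then depends only on the numbers, and the restriction on the dimension says that certain continuous determinants vanish. The theorem reduces to the fact that a lower semicontinuous function attains its minimum on a nonempty compact set.

It is classical that a bound on the rank is a closed condition. Aldroubi and Tessera [2, Lemma 3.2] proved this by determinants for the weak operator topology and applied it to finite data in Hilbert spaces. Their argument is the closest precedent of ours. Falcó and Hackbusch [7] obtained best tensor approximations from weak closedness of sets of bounded rank. See also [6] for approximation by operators of bounded rank, and [9, Sections 2.1–2.2] for the relation between low-rank approximation and optimal subspaces. As in [5], compactness comes from the theorems of Banach–Alaoglu and Tychonoff (see [3]): the closed unit ball of a conjugate space is weak-star compact, and a product of compact spaces is compact.

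Section 2 contains the proof, which uses no result of [5]. In Section 3 we weaken the hypothesis on the data when $\rho$ has the Fatou property.

## 2. Existence of optimal bundles

For $x\in\mathbb R^I$, let $P_Nx$ be obtained from $x$ by replacing the coordinates of index $k>N$ with zero. Following [5], we write $\{f_k\}_{k\in I}\in\Lambda_0(F)$ if the sequence $a=(\|f_k\|)_{k\in I}$ satisfies
$$
\rho(a)<\infty\qquad\text{and}\qquad\lim_{N\to\infty}\rho(a-P_Na)=0 .
$$
The second condition is automatic when $I$ is finite. All products below carry the product topology.

We begin with two elementary lemmas.

**Lemma 2.1.** *Let $G$ be a normed space. A family $\{g_k\}_{k\in I}\subset G^*$ spans a subspace of dimension at most $n$ if and only if*
$$
\det\big[g_{k_i}(x_r)\big]_{i,r=0}^n=0\qquad\text{for all } k_0,\dots,k_n\in I,\quad x_0,\dots,x_n\in G .
$$

*Proof.* The dimension is at most $n$ exactly when every list $g_{k_0},\dots,g_{k_n}$ is linearly dependent. Such a list is dependent exactly when the vectors $(g_{k_0}(x),\dots,g_{k_n}(x))$, $x\in G$, lie in a proper subspace of $\mathbb K^{n+1}$, that is, when any $n+1$ of them have determinant zero. □

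**Lemma 2.2.** *Let $a\in[0,\infty)^I$ satisfy $\rho(a-P_Na)\to0$. Then $\rho$ is lower semicontinuous on $Q=\prod_{k\in I}[0,a_k]$.*

*Proof.* Let $t\in Q$. Since $\rho(P_Nt)\le\rho(t)\le\rho(P_Nt)+\rho(a-P_Na)$, we have
$$
\rho(t)=\sup_N\rho(P_Nt). \tag{2.1}
$$
Given $\lambda<\rho(t)$, we can therefore choose $N$ and $0<\theta<1$ with $\theta\rho(P_Nt)>\lambda$. The set of $s\in Q$ such that $s_k\ge\theta t_k$ for all indices $k\le N$ is a neighborhood of $t$ in $Q$. On this set, monotonicity gives $\rho(s)\ge\theta\rho(P_Nt)>\lambda$. □

We can now prove the theorem of Cuenya, Levis and Rodriguez.

**Theorem 2.3.** *Let $G$ be a Banach space, let $\rho$ be a monotone norm, and let $Z=\{h_k\}_{k\in I}\in\Lambda_0(G^*)$. Then $Z$ has an optimal bundle in $\mathcal B_{l,n}(G^*)$.*

*Proof.* Put $a_k=\|h_k\|$ and $Q=\prod_{k\in I}[0,a_k]$, and let $B$ be the closed unit ball of $G^*$ with the weak-star topology. The space $Q\times B^I$ is compact by the theorems of Banach–Alaoglu and Tychonoff. Define
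$$
V(t,b)=\operatorname{span}\{h_k-t_kb_k:k\in I\},
\qquad
K=\{(t,b)\in Q\times B^I:\dim V(t,b)\le n\}.
$$
By Lemma 2.1, $K$ is the set of common zeros of the continuous functions
$$
(t,b)\longmapsto\det\big[h_{k_i}(x_r)-t_{k_i}b_{k_i}(x_r)\big]_{i,r=0}^n ,
$$
so $K$ is compact. For $w=\big((t^1,b^1),\dots,(t^l,b^l)\big)\in K^l$, set
$$
\Phi(w)=\rho\big(\min(t^1,\dots,t^l)\big),
$$
where the minimum is taken in each coordinate. The map $\min:Q^l\to Q$ is continuous, so $\Phi$ is lower semicontinuous by Lemma 2.2.

Every deviation $E(Z,\mathbf V)$ is a value of $\Phi$. Indeed, given a bundle $\mathbf V=(V_1,\dots,V_l)$, put $t^j_k=d(h_k,V_j)$. Then $t^j_k\le a_k$, because $0\in V_j$. The distance to a finite-dimensional subspace is attained, so there is $b^j_k\in B$ with $h_k-t^j_kb^j_k\in V_j$. Thus $V(t^j,b^j)\subset V_j$, and the pairs $(t^j,b^j)$ form a point $w\in K^l$ with $\Phi(w)=E(Z,\mathbf V)$.

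In particular, $K^l$ is not empty. Hence $\Phi$ attains its minimum at some point $w_0=\big((s^1,c^1),\dots,(s^l,c^l)\big)$, and $\Phi(w_0)\le E_{G^*}(Z)$. Consider the bundle $\mathbf V_0=\big(V(s^1,c^1),\dots,V(s^l,c^l)\big)$. For all $k$ and $j$ we have $d\big(h_k,V(s^j,c^j)\big)\le\|s^j_kc^j_k\|\le s^j_k$. By monotonicity,
$$
E(Z,\mathbf V_0)\le\Phi(w_0)\le E_{G^*}(Z).
$$
Since $E_{G^*}(Z)\le\rho(a)<\infty$, the bundle $\mathbf V_0$ is optimal. □

*Remark 2.4.* In [5, Corollary 2.4 and Theorem 2.7], Theorem 2.3 is used to obtain optimal bundles for data in $\Lambda_0(F)$ when the Banach space $F$ is reflexive or, more generally, is the range of a norm-one projection on $F^{**}$. Those deductions use only the statement of the theorem, so they apply unchanged.

## 3. Optimal bundles for norms with the Fatou property

A monotone norm $\rho$ has the *Fatou property* if $\rho(x)=\sup_N\rho(P_Nx)$ for every $x\in\mathbb R^I$. For such norms, finiteness of the diameter is the only condition needed on the data.

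**Theorem 3.1.** *Let $G$ be a Banach space and let $\rho$ be a monotone norm with the Fatou property. Then $Z=\{h_k\}_{k\in I}\subset G^*$ has an optimal bundle in $\mathcal B_{l,n}(G^*)$ if and only if $E_{G^*}(Z)<\infty$.*

*Proof.* Necessity is part of the definition of an optimal bundle. In Section 2, the hypothesis $Z\in\Lambda_0(G^*)$ served only to obtain (2.1) and the inequality $E_{G^*}(Z)<\infty$. Both are now assumed, so the same proof gives sufficiency. □

**Example 3.2.** The $p$-norms, $1\le p\le\infty$, have the Fatou property. For $p=\infty$ and $I=\mathbb N$, Theorem 3.1 gives an optimal bundle for every bounded sequence in $G^*$, whereas $\Lambda_0(G^*)$ contains only the sequences that tend to zero in norm.
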